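# A conservation law for the saliency of saturated synchronous motors, and the limits it sets on signal injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low speed, sensorless drives read the rotor position from the saliency matrix, which is measured by signal injection and distorted by magnetic saturation. This paper asks whether some rotor design keeps that matrix informative at all currents. We work in two-dimensional magnetostatics, with rigid magnets and isotropic, anhysteretic, saturating iron of arbitrary shape. For a sinusoidal winding we prove a conservation law: the difference between the incremental inductances at two rotor positions has zero line integral along every straight line of the current plane. If the machine also has the usual mirror symmetry and two-axis structure, then, whatever the rotor, any two positions have the same saliency matrix at some current, and at some direct-axis current this matrix admits no Lipschitz position estimator, even locally. For every balanced winding, sinusoidal or not, the matrix is isotropic at some current. Conversely, we construct a machine with one winding harmonic whose saliency matrix determines the position at every current. The critical currents need not lie in the rated range, but on two published motor models some occur near or below rated current.

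## I. Introduction

A Permanent-Magnet Synchronous Motor (PMSM) with only its currents measured is not first-order observable around a standstill equilibrium with unknown load [1]. The standard remedy is to inject a high-frequency voltage and demodulate the current ripple [2]. Jebai, Malrait, Martin and Rouchon [3] showed by averaging what this reveals in a saturated machine. To leading order the ripple amplitude is $\mathcal S(\theta,i)\tilde u/\Omega$, where $\tilde u$ and $\Omega$ are the amplitude and pulsation of the injection, $\theta$ is the rotor angle and $i$ the mean current. The *saliency matrix* $\mathcal S$ is the Hessian of the magnetic energy. Their estimator needs $\mathcal S$ to depend effectively on $\theta$, and they remark that saturation generically makes the recovered angle unique.

Saturation can however also destroy the saliency. This has been measured and computed on many machines, and has motivated work on rotor geometry [4]–[7] and on estimators for overload [8], [9]. These studies concern particular machines or given flux maps. General energy-based models [10], [11] enforce reciprocity, symmetry or convexity, which do not decide whether the loss can be avoided. To our knowledge the underlying question has remained open: is there a rotor for which the saliency matrix gives the position at every current?

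We answer it by deriving the energy function from Maxwell's equations in the plane, for isotropic anhysteretic saturating iron and rigid magnets. The shapes of the rotor and stator are arbitrary measurable sets. The contribution is threefold.

1. *A conservation law.* With a sinusoidal winding, the position-dependent part of the incremental inductance has zero line integral along every line of currents (Theorem 1). Its cross term also obeys a sharp bound over every finite rectangle of currents (Theorem 2).
2. *An impossibility theorem.* Consider the machines modeled in [3], namely sinusoidal, mirror-symmetric and two-axis. For every rotor and every pair of angles, there is a current at which the two saliency matrices are equal (Theorem 3). There is also a current at which local position sensitivity is lost (Theorem 4). Both statements concern the whole matrix, hence every injection waveform and direction.
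3. *The role of the winding.* For any balanced winding, the saliency axis disappears at some current (Theorem 5). Position information can nevertheless survive: a suitable mirror-symmetric machine with one winding harmonic has neither defect of item 2 (Theorem 6).

The negative results concern estimators that use only $i$ and $\mathcal S$. They do not exclude using past data, rotor motion or higher-order terms of the ripple. They also do not assert that the critical currents lie below the rating of a given machine.

Three ideas are borrowed. Inductances are integrated along current paths in [12], for identification. The bounded shape energy of a saturated body goes back to [13]. The winding-number argument in Theorem 5 is the classical one for umbilics [14].

Section II sets up the model and Section III proves the conservation law. Section IV draws its consequences for position estimation, and Section V treats other windings. Section VI locates the critical currents of the two test motors of [3].

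## II. A field model of the saturated PMSM

### A. Notations

We write $M_\mu$ for the rotation of angle $\mu$, $\mathcal K:=M_{\pi/2}$ and $\Sigma:=\operatorname{diag}(1,-1)$. The canonical basis is $e_1,e_2$, and $e$ always denotes a unit vector. When convenient $\mathbb R^2$ is identified with $\mathbb C$; the point $x$ is then written $z$, and the imaginary unit is $j$. The symbol $|\cdot|$ is the Euclidean or operator norm, and $\|\cdot\|$ is the norm of $L^2(\mathbb R^2)$. The axial length and the vacuum permeability are set to 1.

Let $\mathcal G$ be the space of curl-free $L^2$ vector fields, and $P$ the orthogonal projection onto it. Its orthogonal complement consists of the divergence-free fields.

### B. Winding and materials

The bore is the disc $D=\{|x|<\rho\}$. The rotor lies in $\{|x|\le\rho_0\}$ with $\rho_0<\rho$, and the stator lies outside $D$. All magnetic material is contained in a bounded measurable set $X\supset D$. The following two assumptions hold throughout.

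**Winding.** In empty space the stator current $i\in\mathbb R^2$ would create the field $A(x)i$. The matrix field $A$ is bounded and square integrable. Its columns are divergence-free, and are curl-free in $D$. Moreover $\det A\ne0$ almost everywhere in $X$, i.e. a rotating current creates a rotating field there.

**Materials.** In a field $H$ the magnetization is
$$m(x,H)=p(x)+F(x,|H|)\frac{H}{|H|}.$$
Here $p$ describes the magnets, which are on the rotor, and $F$ describes the iron. Both are measurable in $x$ and vanish outside $X$. The curve $s\mapsto F(x,s)$ is $C^1$ with $F(x,0)=0$, and for some constant $C$
$$|p|\le C,\qquad F\le C,\qquad 0\le F'\le\frac C{1+s},\qquad \lim_{s\to\infty}sF'(x,s)=0 .$$
The saturation magnetization $m_s(x):=F(x,\infty)$ is positive on a set of positive measure.

The Fröhlich, arctangent and Langevin curves all satisfy these conditions.

We have $m=\nabla_Hw$, with $w(x,H):=p\cdot H+f(x,|H|)$ and $f(x,s):=\int_0^sF(x,t)\,dt$. With $\nu:=H/|H|$, the incremental susceptibility is
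$$\chi:=\partial_Hm=F'\nu\nu^T+\frac F{|H|}(I-\nu\nu^T),\qquad 0\le\chi\le C\min(1,|H|^{-1})\,I. \tag{1}$$
It is continuous in $H$, including at $H=0$.

Let $n$ be the number of pole pairs. At the electrical angle $\theta$, the density $w$ is replaced in $D$ by $w_\theta(x,H):=w(M_{-\theta/n}x,M_{-\theta/n}H)$, and is unchanged outside $D$. We denote by $p_\theta$ and $m_{s,\theta}$ the corresponding rotated data.

### C. Energy function and saliency matrix

Maxwell's equations read $\operatorname{curl}H=\operatorname{curl}(Ai)$ and $\operatorname{div}(H+m)=0$. For $H\in L^2$ they amount to
$$H=Ai+g,\qquad g=-Pm. \tag{2}$$
This is the Euler equation of the strongly convex problem
$$U(\theta,i):=\min_{g\in\mathcal G}\ \tfrac12\|g\|^2+\int w_\theta(x,Ai+g)\,dx, \tag{3}$$
so it has exactly one solution. By (2), $\|g\|\le\|m\|$ is bounded independently of $\theta$ and $i$.

The co-energy is $W:=\frac12i^TL_ai+U$, where $L_a:=\int A^TA>0$ is the air-cored inductance.

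**Proposition 1.** *The function $W(\theta,\cdot)$ is $C^2$. The flux linkage $\psi:=\nabla_iW$ and the incremental inductance $L:=\nabla_i^2W$ satisfy*
$$\psi=L_ai+\int A^Tm, \tag{4}$$
$$e^T(L-L_a)e=\min_{\gamma\in\mathcal G}\ \|\gamma\|^2+\int(Ae+\gamma)^T\chi\,(Ae+\gamma), \tag{5}$$
*where $m$ and $\chi$ are evaluated at the solution of (2).*

*Proof.* The function $U$ is convex in $i$. Freezing $g$ at the minimizer gives a differentiable upper bound which touches $U$ at $i$. Hence $U$ is differentiable there, and (4) holds.

For any bounded field $\hat\chi$ of nonnegative symmetric matrices, $I+P\hat\chi$ is invertible on $\mathcal G$, with inverse of norm at most 1. Let $H_t,g_t,m_t$ correspond to the current $i+te$, and let $\chi_t(x)$ be the mean of (1) on the segment from $H(x)$ to $H_t(x)$. Then $m_t-m=\chi_t(H_t-H)$, so $\gamma_t:=(g_t-g)/t$ solves
$$(I+P\chi_t)\gamma_t=-P\chi_tAe .$$
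Thus $\gamma_t$ is bounded, $H_t\to H$ in $L^2$, and $\chi_t\to\chi$ boundedly and in measure. Let $\gamma$ solve the same equation with $\chi$ in place of $\chi_t$. Then
$$\|\gamma_t-\gamma\|\le\|(\chi_t-\chi)(Ae+\gamma)\|\to0 .$$
Therefore $(L-L_a)e=\int A^T\chi(Ae+\gamma)$, and the same estimate shows that this is continuous in $i$. Finally, the equation for $\gamma$ is the Euler equation of (5). It gives $\int\gamma^T\chi(Ae+\gamma)=-\|\gamma\|^2$, whence (5). ∎

The energy function of [3] is the Legendre transform of $W(\theta,\cdot)$, up to the choice of frame and flux origin. Its Hessian is the saliency matrix
$$\mathcal S(\theta,i)=L(\theta,i)^{-1}.$$
By (5), $L_a\le L\le(1+C)L_a$. Hence differences of saliency matrices and differences of inductance matrices are comparable in norm, with constants independent of $\theta$ and $i$.

We shall repeatedly use the following observation. If $|i_k|\to\infty$, $i_k/|i_k|\to e$, and $g_k$ is bounded in $L^2$, then along a subsequence
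$$\frac{Ai_k+g_k}{|i_k|}\to Ae\neq0\quad\text{almost everywhere in }X. \tag{6}$$

### D. Classes of machines

The following properties are assumed only where stated.

The winding is **balanced** if $L_a$ is a multiple of the identity. This holds for every winding with three-phase symmetry.

The winding is **sinusoidal** if in the bore $A$ equals the pure space harmonic $A_0$ given by
$$A_0(z)\,i=\kappa\, i\,\bar z^{\,n-1},\qquad\kappa>0 . \tag{7}$$
This puts no restriction on the stator iron, which may be slotted. For a general winding we measure the departure from (7) by the *harmonic flux*
$$\varepsilon:=\sup_\theta\int_Dm_{s,\theta}\,|A-A_0| .$$

The machine is **symmetric** if $w(\Sigma x,\Sigma H)=w(x,H)$ and $A(\Sigma x)\Sigma=\Sigma A(x)$. This is the mirror symmetry about the direct axis. Reflecting (3) gives
$$W(-\theta,\Sigma i)=W(\theta,i),\qquad L(-\theta,\Sigma i)=\Sigma L(\theta,i)\Sigma. \tag{8}$$

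The machine is **two-axis** if $W(\theta+\alpha,M_\alpha i)=W(\theta,i)$ for all $\alpha$. This holds when the stator material is rotation invariant and the winding is a pure harmonic everywhere. Then $W$ depends only on $i_{dq}=M_{-\theta}i$, and $L_d,L_q$ denote the diagonal entries of $L(0,0)$.

## III. A conservation law for the saliency

### A. Integral along a line of currents

Define
$$\lambda_a(\theta):=\int A^Tp_\theta,\qquad \Phi(\theta,e):=\int m_{s,\theta}\frac{A^TAe}{|Ae|}.$$
Neither quantity requires solving a field problem.

**Theorem 1.** *For every machine and every $\theta$,*
$$\psi(\theta,i)-L_ai\to\lambda_a(\theta)+\Phi(\theta,e)\quad\text{as }|i|\to\infty,\ i/|i|\to e. \tag{9}$$
*If the winding is sinusoidal, $\Phi$ does not depend on $\theta$, and for all $\theta,\theta',i_0,e$*
$$\int_{-\infty}^{\infty}\bigl[L(\theta,i_0+se)-L(\theta',i_0+se)\bigr]e\,ds=0. \tag{10}$$
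*For any winding, this improper integral converges and has norm at most $12\varepsilon$.*

*Proof.* Take a sequence of currents as in (9). By (6), along a subsequence
$$m\to p_\theta+m_{s,\theta}\frac{Ae}{|Ae|}$$
almost everywhere in $X$. Dominated convergence in (4) gives (9), since the limit does not depend on the subsequence.

Now $Le=\frac d{ds}\psi(\theta,i_0+se)$ and $\Phi$ is odd in $e$. Hence the integral in (10) equals $2\Phi(\theta,e)-2\Phi(\theta',e)$.

The stator part of $\Phi$ does not depend on $\theta$. In the bore $A_0^TA_0=\kappa^2|x|^{2n-2}I$, so for a sinusoidal winding the rotor part is
$$\kappa\,e\int_Dm_{s,\theta}(x)\,|x|^{n-1}dx .$$
This is unchanged when the rotor turns, which proves (10).

For a general winding, use $|A_0|=|A_0e|$ and $\bigl|u/|u|-v/|v|\bigr|\le2|u-v|/|v|$ to obtain
$$\left|\frac{A^TAe}{|Ae|}-\frac{A_0^TA_0e}{|A_0e|}\right|\le3|A-A_0| .$$
Hence $|\Phi(\theta,e)-\Phi(\theta',e)|\le6\varepsilon$. ∎

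Relation (10) plays the role of Bode's sensitivity integral. Shaping the rotor can increase the position signal on part of a line of currents only by creating an opposite signal elsewhere on that line.

Consider for instance the classical estimator, which injects along $e_1$ and corrects its angle according to the sign of $\mathcal S_{12}=-L_{12}/\det L$. To correct both errors $\pm\mu$ at all loads, it needs $L_{12}(\mu,i)$ and $L_{12}(-\mu,i)$ to keep fixed opposite signs on a line $i_1=\text{const}$. With a sinusoidal winding, (10) for $e=e_2$ rules this out for every $\mu$ and every rotor.

### B. A sharp bound at finite currents

Let $E:=\frac12\int(|p|+m_s)^2$.

**Theorem 2.** *If the winding is sinusoidal, then for all $\theta,\theta'$ and every rectangle $\mathcal R$ with sides parallel to the axes,*
$$\left|\iint_{\mathcal R}\bigl[L_{12}(\theta,i)-L_{12}(\theta',i)\bigr]di\right|\le4E .$$
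*The constant 4 is optimal.*

In particular, a cross-inductance difference of at least $\sigma$ can be maintained on the square $[-i_{\max},i_{\max}]^2$ only if $\sigma\, i_{\max}^2\le E$. The bound covers all geometries, and is conservative for an ordinary machine with a thin air gap.

*Proof.* Set $R(\theta,i):=\int w_\theta(x,Ai)\,dx-U(\theta,i)$. Taking $g=0$ in (3) gives $R\ge0$. Since $w$ is $(|p|+m_s)$-Lipschitz in $H$, we also have
$$R\le\max_{t\ge0}\bigl(\sqrt{2E}\,t-t^2/2\bigr)=E .$$
By (7), $|Ai|$ is a radial function in the bore. So $\int w_\theta(x,Ai)\,dx$ is $\lambda_a(\theta)\cdot i$ plus a term independent of $\theta$. The integrand of the theorem is therefore the mixed derivative of $R(\theta',\cdot)-R(\theta,\cdot)$. Its integral is an alternating sum of four values in $[-E,E]$.

For optimality take $n=1$, $\kappa=1$, no magnet and no stator iron. Let the rotor be a homogeneous ellipse with major axis at angle $\theta$. When $i=se$ and $s\to\infty$, the magnetization tends to $m_\infty=m_se$ on the ellipse, and $g\to-Pm_\infty$ in $L^2$. Hence
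$$R=-\tfrac12\|g\|^2-\int_0^1\!\!\int m(x,Ai+tg)\cdot g\,dx\,dt\ \to\ \tfrac12\|Pm_\infty\|^2=E\,e^TN_\theta e .$$
Here $N_\theta$ is the classical demagnetizing tensor. For semi-axes $a\ge b$ its eigenvalues are $b/(a+b)$ along the major axis and $a/(a+b)$ along the minor axis. Take $\theta=-\theta'=\pi/4$ and large centered squares. The corner sum then tends in modulus to $4E(a-b)/(a+b)$, and $b/a$ is arbitrarily small. ∎

## IV. Obstructions to position estimation

### A. Ambiguous currents

**Theorem 3.**

*(a) Let the machine be symmetric and $\mu\in\mathbb R$. Then either*
$$\mathcal S(\mu,se_1)=\mathcal S(-\mu,se_1)\quad\text{for some }s\in\mathbb R, \tag{11}$$
*or $\int_{\mathbb R}|L(\mu,se_1)-L(-\mu,se_1)|\,ds\le12\varepsilon$. If the winding is sinusoidal, (11) always holds.*

*(b) Let the machine be sinusoidal, symmetric and two-axis. For any two angles $\theta,\theta'$ there is a current $i$ on their bisecting line with $\mathcal S(\theta,i)=\mathcal S(\theta',i)$. The two torques at this current are opposite. If $L_d\neq L_q$ and $\theta-\theta'\notin\pi\mathbb Z$, then $i\ne0$.*

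*(c) Let the winding be sinusoidal, with no symmetry assumed. For any $\theta,\theta'$ and any direction $e$, there is a current $i$ with $L(\theta,i)e=L(\theta',i)e$. At that current, the same injected voltage produces the ripple $e$ in both positions.*

*Proof.* (a) By (8),
$$L(\mu,se_1)-L(-\mu,se_1)=2L_{12}(\mu,se_1)\begin{pmatrix}0&1\\1&0\end{pmatrix}. \tag{12}$$
If (11) fails, the continuous function $s\mapsto L_{12}(\mu,se_1)$ has a strict constant sign. The integral of the norm of (12) is then positive, and equals the norm of the integral in (10) for the angles $\pm\mu$, $i_0=0$ and $e=e_1$. By Theorem 1 it is at most $12\varepsilon$. This is impossible when $\varepsilon=0$.

(b) Rotate by $(\theta+\theta')/2$ and apply (a) with $\mu=(\theta-\theta')/2$. By (8), $W(\cdot,se_1)$ is even, so the torque $n\,\partial_\theta W$ is odd. The last claim follows from $L_{12}(\mu,0)=\frac12(L_d-L_q)\sin2\mu$.

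(c) By Theorem 1 the $C^1$ function
$$i\mapsto e\cdot\bigl[\psi(\theta,i)-\psi(\theta',i)-\lambda_a(\theta)+\lambda_a(\theta')\bigr]$$
tends to zero at infinity, so it has a critical point. Since $L$ is a symmetric matrix, its gradient is $[L(\theta,i)-L(\theta',i)]e$. ∎

Take $\mu=\pi/4$ in (a). On a sinusoidal symmetric machine, every estimator that is a function of $(i,\mathcal S)$ errs by at least $45^\circ$ at some operating point, even if the angle is only required modulo $180^\circ$. Part (a) also shows that the obstruction is robust. Winding harmonics can remove it only if the entire position signal on the axis is of the size of the harmonic flux.

The currents in (b) have a simple meaning. In a two-axis machine the torque at $i=se_1$ is $-ns\,\psi_2(\mu,se_1)$, and $\partial_s\psi_2=L_{12}$. So, for $s\ne0$, (11) holds exactly where the torque per ampere is stationary along a ray of currents.

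Their location can also be specified. Write $\psi(0,0)=\lambda e_1$ and $\lambda_a(0)=\lambda_0e_1$, so that $\lambda$ and $\lambda_0$ are the magnet fluxes with and without iron. Suppose $\lambda\ge\lambda_0$ and $L_q>L_d$, and let $0<\mu<\pi/2$. The function $s\mapsto\psi_2(\mu,se_1)$ equals $\lambda\sin\mu$ at $s=0$ and has negative slope there. By (7)–(9) it tends to $\lambda_0\sin\mu$ as $s\to-\infty$. Its maximum over $s\le0$ is therefore attained at some $s<0$. Thus every ray of the motoring quadrant $i_d<0<i_q$ carries an ambiguous current.

### B. Blind currents

Two distant angles might be separated by continuity in time. The next result shows that estimation also fails locally. It does not follow from Theorem 3, because the current in (11) could escape to infinity as $\mu\to0$.

**Theorem 4.** *Let the winding be sinusoidal.*

*(a) If the machine is symmetric, there are $s^*\in\mathbb R$ and sequences $s_k\to s^*$, $\mu_k\downarrow0$ such that*
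$$|\mathcal S(\mu_k,s_ke_1)-\mathcal S(-\mu_k,s_ke_1)|=o(\mu_k).$$
*Hence no Lipschitz function of $(i,\mathcal S)$ recovers $\theta$ on a neighborhood of $(\theta,i)=(0,s^*e_1)$. If $\partial_\theta\mathcal S$ exists and is continuous near that point, it vanishes there.*

*(b) Suppose $\partial_\theta L$ exists and is continuous. For every $e$ there is a current $i$ with $\partial_\theta L(0,i)\,e=0$. If the machine is symmetric and $e=e_1$, this current can be taken with $i_2\ne0$.*

The proof needs a version of (9) which is uniform for small rotations. Set
$$\Delta(\mu,i):=\psi(\mu,i)-\psi(0,i)-\lambda_a(\mu)+\lambda_a(0).$$

**Lemma 1.** *For a sinusoidal winding, $\sup_{0<|\mu|\le1}|\Delta(\mu,i)|/|\mu|$ is bounded in $i$ and tends to zero as $|i|\to\infty$.*

*Proof.* We absorb the rotation by shearing the air gap. Let $\beta$ be smooth, equal to 1 on $[0,\rho_0]$ and to 0 on $[\rho,\infty)$. Set $\tau(x):=M_{\mu\beta(|x|)/n}\,x$. This diffeomorphism preserves area, and $D\tau=I+O(\mu)$ uniformly. The map $g\mapsto\hat g:=D\tau^T\,(g\circ\tau)$ is a bijection of $\mathcal G$, and
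$$\|g\|^2=\int\hat g^TB\hat g,\qquad B:=(D\tau^TD\tau)^{-1}=I+O(\mu).$$

On the rotor, (7) gives $M_{-\mu/n}A(\tau x)=M_{-\mu}A(x)$. By isotropy of the iron, the density $w_\mu$ at the point $\tau x$ is therefore
$$p\cdot(M_{-\mu}Ai+\hat g)+f(x,|Ai+M_\mu\hat g|).$$
Let $N:=M_\mu$ in $D$ and $N:=I$ outside. Problem (3) becomes
$$U(\mu,i)=\lambda_a(\mu)\cdot i+\min_{\hat g\in\mathcal G}\int\Bigl[\tfrac12\hat g^TB\hat g+p\cdot\hat g+f(x,|Ai+N\hat g|)\Bigr].$$
Inside the minimum, $\mu$ no longer acts on the large field $Ai$.

Let $\hat g_\mu$ be the minimizer, and $q_\mu:=m(x,Ai+N\hat g_\mu)-p$. As in Proposition 1,
$$\Delta(\mu,i)=\int A^T(q_\mu-q_0),\qquad P(B\hat g_\mu+p+N^Tq_\mu)=0 .$$
Both $\hat g_\mu$ and $q_\mu$ are bounded in $L^2$. Hence $\hat g_\mu+P(p+q_\mu)=O(\mu)$, where from now on $O(\mu)$ is meant in $L^2$ and is uniform in $i$.

Put $d:=\hat g_\mu-\hat g_0$, and let $\hat\chi$ be the mean of (1) on the segment from $Ai+\hat g_0$ to $Ai+N\hat g_\mu$. Then $q_\mu-q_0=\hat\chi\,(d+O(\mu))$. Subtracting the equations for $\mu$ and $0$ gives $(I+P\hat\chi)d=O(\mu)$, so $d=O(\mu)$. Since $A$ is bounded,
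$$|\Delta(\mu,i)|\le C'|\mu|\,\|\hat\chi\|$$
with $C'$ independent of $\mu$ and $i$.

The field $\hat\chi$ is uniformly bounded and vanishes outside $X$, which proves the first claim. Now take any sequences $|i_k|\to\infty$ and $0<|\mu_k|\le1$. Apply (6) to both ends of the segment. Along a subsequence, the whole segment goes to infinity at almost every point of $X$. By (1) and dominated convergence, $\|\hat\chi\|\to0$. ∎

*Proof of Theorem 4.* (a) Suppose no such $s^*$ exists. By (12) and compactness, for each $r\ge1$ there is $c_r>0$ such that
$$|L_{12}(\mu,se_1)|\ge c_r\mu\quad\text{for all }|s|\le r\text{ and all small enough }\mu>0 .$$
For such $\mu$ the function $s\mapsto L_{12}(\mu,se_1)$ has constant sign on $[-r,r]$. Also $L_{12}(0,se_1)=0$ by (8). Therefore, for small enough $\mu$,
$$2c_1\mu\le\left|\int_{-r}^rL_{12}(\mu,se_1)\,ds\right|=|\Delta_2(\mu,re_1)-\Delta_2(\mu,-re_1)| .$$
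For large $r$ this contradicts Lemma 1. A Lipschitz estimator would give $2\mu_k=o(\mu_k)$, and the claim on $\partial_\theta\mathcal S$ follows by dividing by $2\mu_k$.

(b) By Lemma 1 we can choose $\mu_k\to0$ such that $\Delta(\mu_k,0)/\mu_k$ converges. The Jacobian in $i$ of $\Delta(\mu_k,i)/\mu_k$ converges locally uniformly to $\partial_\theta L(0,i)$. So these maps converge to a $C^1$ map $V$ with $DV=\partial_\theta L(0,\cdot)$, and $V\to0$ at infinity by Lemma 1. At an extremum of $e\cdot V$ we have $\partial_\theta L\,e=0$.

In a symmetric machine $L_{11}(\mu,se_1)$ is even in $\mu$. Hence $V_1$ is constant on the axis $i_2=0$, and so vanishes there. Either $V_1\equiv0$, or it has an extremum off that axis. ∎

## V. Windings with space harmonics

### A. Loss of the saliency axis

Many estimators use only the principal axis of $\mathcal S$, corrected by a current-dependent table. This axis is encoded by
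$$\zeta:=L_{11}-L_{22}+2jL_{12}.$$
The direction of largest inductance is $\frac12\arg\zeta$, and $\mathcal S$ is a multiple of the identity exactly where $\zeta=0$.

**Theorem 5.** *Let the winding be balanced, and fix $\theta$. As $|i|\to\infty$, the angle between $i$ and the axis of least inductance tends to zero. The function $\zeta$ has winding number 2 on all large circles, and the set of currents where $\mathcal S(\theta,i)$ is a multiple of the identity is compact and nonempty.*

No symmetry is required, and the winding may have arbitrary harmonics.

*Proof.* Write $i=re$. Let $\begin{pmatrix}a&b\\b&c\end{pmatrix}$ be the nonnegative matrix $L-L_a$ in the basis $(e,\mathcal Ke)$. Take any sequence with $r\to\infty$. After extraction, the directions converge to some $e_\infty$ and (6) holds.

Choose $\gamma=g/r$ in (5), so that $Ae+\gamma=H/r$. By (1),
$$ra\le\frac{\|g\|^2}r+\int_X|H|F'(x,|H|)\,\frac{|H|}r .$$
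The factor $|H|F'$ is bounded and tends to zero almost everywhere, while $H/r$ is bounded in $L^2$. Hence $ra\to0$.

For a lower bound on $c$, note that $0\le\chi\le CI$ and the Cauchy–Schwarz inequality give, pointwise,
$$v^T\chi v\le(1+C)\bigl(|\gamma|^2+(v+\gamma)^T\chi(v+\gamma)\bigr).$$
Apply this with $v=A\mathcal Ke$ in (5), and keep only the second term of (1):
$$(1+C)\,rc\ge\int_X\frac{rF(x,|H|)}{|H|}\,(\mathcal K\nu\cdot A\mathcal Ke)^2 .$$
Since $\mathcal KAe\cdot A\mathcal Ke=\det A$, Fatou's lemma yields
$$(1+C)\liminf rc\ge\int_Xm_{s,\theta}\frac{(\det A)^2}{|Ae_\infty|^3}>0 .$$

The sequence was arbitrary, so $c>0$ for large $r$ and $a/c\to0$ uniformly in $e$. Since $b^2\le ac$, also $b/c\to0$. As $L_a$ is scalar,
$$\zeta(i)=(a-c+2jb)\,\frac{i^2}{|i|^2}=-c\,\bigl(1+o(1)\bigr)\frac{i^2}{|i|^2}.$$
This gives the limit of the axis and the winding number, and shows that $\zeta\neq0$ for large $|i|$. A continuous function with nonzero winding number on a circle vanishes inside it. ∎

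### B. A machine whose position is readable at every current

Losing the axis does not necessarily mean losing the position. The next theorem shows this, and also shows that the sinusoidal assumption cannot be removed from (11) or from Theorem 4(a).

**Theorem 6.** *There is a symmetric permanent-magnet machine with $n=1$ and a balanced winding, whose field in the bore consists of the first and second space harmonics, such that for some $c>0$ and all $\theta,\theta',i$*
$$|\mathcal S(\theta,i)-\mathcal S(\theta',i)|\ge\frac{c\,|M_\theta-M_{\theta'}|}{(1+|i|)^{3/2}} .$$

The example uses weakly magnetic iron. It establishes existence and is not proposed as a practical design.

*Proof.* **The machine.** Take $\rho=1/2$ and no stator iron. Let $\beta$ be a smooth compactly supported radial function equal to 1 on $D$, and set
$$Ai:=-\mathcal K\nabla\bigl(\beta\operatorname{Im}(\bar iz+iz^2/2)\bigr).$$
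This winding is symmetric. It is invariant under simultaneous rotation of $z$ and $i$ by $2\pi/3$, hence balanced. In the bore $Ai=i+\bar i\bar z$. Thus $A=I+Z(z)$, where $Z(z)$ is a symmetric matrix, real-linear in $z$, with $|Z(z)e|=|z|$.

The magnet is the ring $1/4\le|x|\le1/3$ with $p=e_1$. A uniformly magnetized disc has internal field $-p/2$, so the ring creates no field in its hole. It therefore adds to $W$ only a term affine in $i$, and we ignore it below.

The iron is a slightly eccentric rod inside the hole:
$$F(x,s)=\delta\,\eta(x)F_0(s),\qquad F_0(s):=\int_0^s(1+t^2)^{-3/4}dt .$$
Here $\eta\ge0$ is smooth, has integral 1, is radial about the point $(a,0)$, and is supported within distance $a$ of that point. The material assumptions hold. We choose first $a>0$ small, then $\delta>0$ small.

**The leading term.** Let $f_0(s):=\int_0^sF_0$ and $A_\theta(x):=M_{-\theta}A(M_\theta x)$. In the rotor frame,
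$$U=\min_{g\in\mathcal G}\ \tfrac12\|g\|^2+\delta\int\eta f_0(|A_\theta i+g|).$$
Define $U_0:=\int\eta f_0(|A_\theta i|)$. Write $i=re$ with $r\ge0$, and put $k:=r^2/(1+r^2)$ and $Q(z):=(I+Z(z))^2$. By (1),
$$(\nabla_i^2U_0)\,e=(1+r^2)^{-3/4}\int\eta(x)\,v(M_\theta x)\,dx,\qquad v:=\frac{Qe}{\bigl(1+k(e^TQe-1)\bigr)^{3/4}} .$$
The function $v$ is smooth on $|z|\le1/2$, with bounds uniform in $k\in[0,1]$ and $e$. Its differential at the origin is
$$z\mapsto2Z(z)e-\tfrac32k\,\bigl(e^TZ(z)e\bigr)e,$$
whose value has norm at least $|z|/2$. The nonlinear remainder of $v$ has Lipschitz constant $O(a)$ on $|z|\le2a$.

The centroid of $\eta$ is $(a,0)$. So the integrals for $\theta$ and $\theta'$ differ in norm by at least $(a/2-O(a^2))|M_\theta-M_{\theta'}|$. For $a$ small enough,
$$|\nabla_i^2U_0(\theta,i)-\nabla_i^2U_0(\theta',i)|\ge\frac a4(1+r^2)^{-3/4}|M_\theta-M_{\theta'}| . \tag{13}$$

**The remainder.** The map $q(H):=F_0(|H|)H/|H|$ is smooth, with $|D^lq(H)|\le C_l(1+|H|)^{-l}$ for all $l\ge0$. Fix a current $i_0$, put $\ell:=1+|i_0|$, and write $i=i_0+\ell y$ with $|y|\le1/2$.

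For $\xi$ in a bounded set and $x$ in the support of $\eta$, the quantity $1+|A_\theta i+\xi|$ is bounded below by a positive constant times $\ell$. All derivatives of $A_\theta i$ in $(x,y,\theta)$ are $O(\ell)$. Hence each derivative of
$$(x,y,\theta,\xi)\mapsto\eta(x)\,q(A_\theta i+\xi)$$
is bounded independently of $i_0$.

The Sobolev space $W^{2,2}(\mathbb R^2)$ is an algebra embedded in $L^\infty$, and $P$ has norm 1 on it. The composition map $\mathcal N(y,\theta,g):=\eta\,q(A_\theta i+g)$ is therefore $C^3$ with values in $W^{2,2}$, for $g$ in the unit ball of that space, with bounds independent of $i_0$.

For small $\delta$, the map $g\mapsto-\delta P\mathcal N(y,\theta,g)$ is a contraction of this ball. Its fixed point solves (2), so it is the minimizer. By the implicit function theorem it is $O(\delta)$, together with its derivatives in $(y,\theta)$ up to order three. Consequently
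$$U-\delta U_0=\tfrac12\|g\|^2+\delta\int_0^1\!\!\int\mathcal N(y,\theta,tg)\cdot g\,dx\,dt$$
is $O(\delta^2)$ in $C^3$ with respect to $(y,\theta)$. Returning to the variable $i$,
$$|\partial_\theta\nabla_i^2(U-\delta U_0)|\le C'\delta^2(1+|i|)^{-2}. \tag{14}$$

Integrate (14) along the shorter arc from $\theta'$ to $\theta$, whose length is at most $\frac\pi2|M_\theta-M_{\theta'}|$. For $\delta$ small, the result is at most half of $\delta$ times the right side of (13), for all $i$ simultaneously. This proves the inequality for $L$, hence for $\mathcal S$. ∎

## VI. Illustration on two test motors

Polynomial models of an interior-magnet motor (IPM) and a surface-mounted motor (SPM) are fitted in [3], from measurements up to twice the rated current $I_n$. Put $(x,y):=(i_d,i_q)/I_n$, and let $G$ be the saliency matrix in the rotor frame. The formulas and the parameter table of [3] give:

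| Motor | $L_d(G_{dd}-G_{qq})$ | $L_dG_{dq}$ |
|---|---|---|
| IPM | $0.326+0.163x+0.0457x^2-0.0143y^2$ | $(0.106+0.0461x)\,y$ |
| SPM | $0.0391+0.230x+0.147x^2-0.0233y^2$ | $(0.110+0.104x)\,y$ |

The mirror ambiguity (11) occurs where the current is an eigenvector of $G$, i.e. where $(G_{dd}-G_{qq})xy=G_{dq}(x^2-y^2)$. The blind currents of Theorem 4(a) solve $G_{dd}-G_{qq}=x\,\partial_yG_{dq}$ on the axis $y=0$.

For the IPM, $(x,y)\approx(-0.31,1)$ is ambiguous. So at about rated current, two rotor positions $145^\circ$ apart have opposite torques and the same saliency matrix. The two isotropic currents of this model, near $(-2.3,\pm3.7)$, lie outside the range of the fit.

For the SPM, $(-0.38,0)$ is blind, and $(-0.19,0)$ and $(-1.37,0)$ are isotropic. Each isotropic current has index $+1$, in agreement with the total of 2 in Theorem 5.

These values are evaluations of the fitted models, not new measurements. They indicate that the critical currents can occur in ordinary operation.

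## VII. Conclusion

In planar magnetostatics with isotropic saturating iron and rigid magnets, a sinusoidal winding makes the position signal integrate to zero along every line of currents. As a result, no rotor gives a sinusoidal, mirror-symmetric, two-axis machine a saliency matrix that identifies its position at all currents. Within this class, rotor design can move the ambiguous and blind currents but cannot remove them.

With any balanced winding the saliency axis is lost at some current. The full matrix, however, can remain informative everywhere once a winding harmonic is allowed. It remains open whether an asymmetric rotor can achieve the same at all nonzero currents with a sinusoidal winding.

## References

[1] D. Basic, F. Malrait and P. Rouchon, "Euler-Lagrange models with complex currents of three-phase electrical machines and observability issues," arXiv:0806.0387.

[2] P. Jansen and R. Lorenz, "Transducerless position and velocity estimation in induction and salient AC machines," *IEEE Trans. Ind. Appl.*, vol. 31, pp. 240–247, 1995.

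[3] A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, "Sensorless position estimation of Permanent-Magnet Synchronous Motors using a saturation model," arXiv:1207.5743, 2012.

[4] P. Guglielmi, M. Pastorelli and A. Vagati, "Cross-saturation effects in IPM motors and related impact on sensorless control," *IEEE Trans. Ind. Appl.*, vol. 42, 2006.

[5] N. Bianchi and S. Bolognani, "Influence of rotor geometry of an IPM motor on sensorless control feasibility," *IEEE Trans. Ind. Appl.*, vol. 43, 2007.

[6] P. Sergeant, F. De Belie and J. Melkebeek, "Effect of rotor geometry and magnetic saturation in sensorless control of PM synchronous machines," *IEEE Trans. Magn.*, vol. 45, pp. 1756–1759, 2009.

[7] N. Bianchi, E. Fornasiero and S. Bolognani, "Effect of stator and rotor saturation on sensorless rotor position detection," *IEEE Trans. Ind. Appl.*, vol. 49, pp. 1333–1342, 2013.

[8] A. Varatharajan, G. Pellegrino and E. Armando, "Signal-injection sensorless control of synchronous reluctance machines for overload operation," *IEEE Trans. Power Electron.*, vol. 37, pp. 5874–5883, 2022.

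[9] M. Laumann, C. Weiner and R. M. Kennel, "Convergence investigation of injection-based encoderless control algorithms for RSMs in deep magnetic saturation," *IEEE Access*, 2022, doi:10.1109/ACCESS.2022.3158662.

[10] P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, "Energy-based modeling of AC motors," arXiv:1609.08050, 2016.

[11] J. Li, T. Foißner, F. Martin, A. Piippo and M. Hinkkanen, "Gradient networks for magnetic modeling of synchronous machines," arXiv:2602.14947, 2026.

[12] P. Combes, F. Malrait, P. Martin and P. Rouchon, "Obtaining the current-flux relations of the saturated PMSM by signal injection," arXiv:1705.04605, 2017.

[13] E. C. Stoner and E. P. Wohlfarth, "A mechanism of magnetic hysteresis in heterogeneous alloys," *Phil. Trans. R. Soc. A*, vol. 240, pp. 599–642, 1948.

[14] H. Hopf, *Differential Geometry in the Large*, Lecture Notes in Mathematics 1000, Springer, 1983.
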